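# Revising the weights of the Beran estimator in nonparametric regression with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Beran estimator of a conditional survival function gives each subject a weight at time zero and keeps it while the risk set changes. We ask what this costs, and how often the weights must be revised to avoid the cost. The design is fixed and regular on $[0,1]$, and the hazard has Hölder smoothness $\alpha\ge1$ in the covariate. The criterion is the worst case root mean square of the largest error over time, at one covariate value. The weights are constant on each of $k$ non-random periods, may have either sign, and may depend on the past. If the censoring survival function stays away from zero and has smoothness $\gamma\ge0$ in the covariate, the best attainable order is
$$\max\big\{n^{-\alpha/(2\alpha+1)},\ \min\big(n^{-(1+\gamma)/(3+2\gamma)},(nk)^{-1/3}\big)\big\}.$$
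If instead the censoring survival function is free of the covariate and may vanish linearly at the end of follow-up, the best order is $(\log^{(k)}n/n)^{\alpha/(2\alpha+1)}$, where $\log^{(k)}$ is the $k$ times iterated logarithm. Both lower bounds hold even when the censoring law is known.

KEY WORDS: Beran estimator; Landmarks; Minimax rate; Nonparametric regression; Right censoring.

## 1 Introduction

In regression with censored responses, the survival function at a covariate value is usually estimated by a weighted product-limit estimator. The weights are adapted to the design at time zero, but failures and censoring then alter this design. We determine how much accuracy is lost in this way, and how much is recovered by revising the weights a given number of times.

We start with the notation. At design points $0=x_0<x_1<\dots<x_n=1$, let $Y_i$ and $C_i$ $(1\le i\le n)$ be responses and censoring times, all independent. We observe $T_i=\min(Y_i,C_i)$ and $\delta_i=I(Y_i\le C_i)$. At covariate value $z$ the response has hazard $\lambda_z$, cumulative hazard $\Lambda_z$ and survival function $S_z$. Put $\bar G_z(s)=P(C_z\ge s)$, $R_i(s)=I(T_i\ge s)$ and $N_i(s)=I(T_i\le s,\delta_i=1)$. The aim is to estimate $S_x$ on $[0,\tau]$, for a given $x\in[0,1]$.

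Weights that are fixed in time go back to Beran (1981) and were studied by Dabrowska (1987, 1989). Chen (2019) gave finite sample bounds when the response and censoring densities are Hölder continuous in the covariate and the probability of being at risk stays away from zero. Van Keilegom and Veraverbeke (2001) smoothed Beran's estimator in time to estimate $\lambda_x$. They use Gasser-Müller weights, which have no design bias in ordinary regression. Their bias coefficient $\phi_x$ can nevertheless be rewritten as
$$\phi_x(t)=\ddot\lambda_x(t)-2\dot\lambda_x(t)\,\frac{\dot H_x(t)}{1-H_x(t)},\tag{1.1}$$
where $H_x$ is the distribution function of the observed time and dots denote derivatives in $x$. The second term is the design bias of the risk set at time $t$, and it involves the smoothness of the censoring law. Their variance factor $\lambda_x/(1-H_x)$ shows a second difficulty: a fixed window loses its subjects near the end of follow-up.

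At the other extreme, Li and Doss (1995) and Li (1997) make a new local fit on every risk set. Time-specific weights also occur in causal survival analysis, see Pham et al. (2023). We know of no earlier lower bound over all choices of fixed weights, and of no rates for the schemes between these extremes.

A *rule with $k$ periods* has non-random landmarks $0=t_0<t_1<\dots<t_k\le\tau$. At $t_j$ it chooses real weights $w_i$ from the observations made in $[0,t_j]$, and it uses them on $(t_j,t_{j+1}]$. With $w_i(s)$ the weights in force at time $s$, let
$$D(s)=\sum_iw_i(s)R_i(s),\qquad a_i(s)=\frac{w_i(s)R_i(s)}{D(s)},$$
$$\hat\Lambda(t)=\sum_i\int_0^ta_i\,dN_i,\qquad \hat S(t)=\prod_{s\le t}\{1-\Delta\hat\Lambda(s)\}.\tag{1.2}$$
Beran's estimator is the case $k=1$.

We read (1.2) in the redistribution form of Efron (1967). At each landmark or observed censoring time $u$, subject $i$ receives the mass $m_i(u)=\hat S(u)a_i(u+)$. Until the next such instant,
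$$m_i(t)=m_i(u)I(Y_i>t),\qquad \hat S(t)=\sum_im_i(t).\tag{1.3}$$
This agrees with (1.2) as long as $D\neq0$, and it is our definition in general. At any of these instants the rule may *stop*, after which the estimators stay constant. It must stop if $D(u+)=0$, and at $t_k$. The *risk* of the rule is
$$\Big\{E\sup_{t\le\tau}|\hat S(t)-S_x(t)|^2\Big\}^{1/2}.$$

Suppose that the hazard has smoothness $\alpha\ge1$ in the covariate, and that $\bar G$ has smoothness $\gamma\ge0$ and stays away from zero. We prove that the smallest worst case risk with at most $k$ periods has the order
$$r_{n,k}=\max\big\{n^{-\alpha/(2\alpha+1)},\ \min\big(n^{-(1+\gamma)/(3+2\gamma)},(nk)^{-1/3}\big)\big\}.\tag{1.4}$$
Fixed weights can therefore exploit one more derivative than the censoring law has, and no more. They attain the usual rate $n^{-\alpha/(2\alpha+1)}$ exactly when $\gamma\ge\alpha-1$. Otherwise the rate does not improve until $k$ exceeds the order $n^{\gamma/(3+2\gamma)}$, and the order $n^{(\alpha-1)/(2\alpha+1)}$ is necessary and sufficient for the usual rate. For $\alpha=2$ and $\gamma=0$, the rate is $(nk)^{-1/3}$ until it reaches $n^{-2/5}$ at $k=n^{1/5}$.

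The answer is different when censoring is free of the covariate, but $\bar G$ is only bounded below by a multiple of $1-s/\tau$, as under staggered entry. For $\alpha=2$, fixed weights then give $(\log n/n)^{2/5}$ and one revision gives $(\log\log n/n)^{2/5}$. Each further revision adds one logarithm.

Some ideas have counterparts elsewhere. The term landmark is borrowed from dynamic prediction (van Houwelingen (2007)). Bladt et al. (2026) use cycles of failure and censoring to show that a pooled Kaplan-Meier estimator can leave the range of the pooled distributions. Our first lower bound also uses cycles, arranged to defeat all weights at once. Iterated logarithms are known to arise when the rounds of adaptation in a learning problem are limited (Agarwal et al. (2017)).

The lower bounds use discrete censoring laws. They do not cover random landmarks, or weights that depend on later observations, such as a bandwidth cross-validated on the same sample. No smoothness in time is assumed, and Remarks 4.2 and 5.3 say when it can be added.

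Section 2 contains a martingale representation and the construction of the weights. The upper and lower bounds in (1.4) are proved in Sections 3 and 4. Section 5 treats the end of follow-up.

## 2 Martingale representation and choice of the weights

For $\alpha>0$ and $\ell=\lceil\alpha\rceil-1$, let $\mathcal H(\alpha)$ be the set of functions $f$ on $[0,1]$ with $|f^{(j)}|\le1$ for $0\le j\le\ell$ and $|f^{(\ell)}(y)-f^{(\ell)}(z)|\le|y-z|^{\alpha-\ell}$. Let $\mathcal H(0)$ consist of all functions bounded by one. We fix $\alpha\ge1$, $\gamma\ge0$ and $0<\kappa<1$, and use the following conditions.

(C1) $c_1/n\le x_i-x_{i-1}\le c_2/n$ for all $i$, with $c_1,c_2>0$.

(C2) $\lambda_z(s)$ is nonnegative and jointly measurable, and $z\mapsto\lambda_z(s)$ is in $\mathcal H(\alpha)$ for each $s\le\tau$.

(C3) $\bar G_z(\tau)\ge\kappa$ for all $z$, and $z\mapsto\bar G_z(s)$ is in $\mathcal H(\gamma)$ for each $s\le\tau$.

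(C4) $\bar G_z=\bar G$ for all $z$, and $\bar G(s)\ge\kappa(1-s/\tau)$ for $s\le\tau$.

The positive constants $c$ and $C$ depend only on $\alpha,\gamma,\kappa,\tau,c_1,c_2$. All theorems hold for every $x$ and $k$, once $n$ exceeds a bound depending on the same quantities. We write $\|\cdot\|$ for the $L^2(P)$ norm, and $|\cdot|$ for the Euclidean norm or the size of a set.

Define
$$M(t)=\sum_i\int_0^ta_i\,(dN_i-R_i\lambda_{x_i}ds),\qquad \beta(s)=\sum_ia_i(s)\{\lambda_{x_i}(s)-\lambda_x(s)\}.$$
The $a_i$ are predictable, so $M$ is a local martingale, with $d\langle M\rangle\le\sum_ia_i^2\,ds$ under (C2) (see Andersen et al. (1993), Chapter II). As long as $D\ne0$ and the rule has not stopped, $d\hat\Lambda=(\lambda_x+\beta)ds+dM$. Integration by parts then gives
$$\frac{\hat S(t)}{S_x(t)}-1=-\int_0^t\frac{\hat S(s-)}{S_x(s)}\{dM(s)+\beta(s)ds\}.\tag{2.1}$$

**Lemma 2.1** *Assume (C2) and let $B\ge1$. Suppose that, apart from forced stops, the rule stops exactly when the new masses would have $\sum_i|m_i|>2B$. Let $\sigma\le t_k$ be a stopping time such that $D\neq0$ and $\sum_i|a_i|\le B$ on $(0,\sigma]$. Then the squared risk is at most*
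$$CB^2\Big\{E\int_0^\sigma\sum_ia_i^2\,ds+E\Big(\int_0^\sigma|\beta|\,ds\Big)^2+P(\sigma<t_k)+(\tau-t_k)^2\Big\}.$$

**Proof.** By (1.3), $|\hat S|\le2B$ throughout. Let $\sigma'$ be the minimum of $\sigma$ and the first time that $|\hat S|>2$. The rule does not stop before $\sigma'$. Hence (2.1) and Doob's inequality bound $E\sup_{t\le\sigma'}|\hat S-S_x|^2$ by $C$ times the first two terms in braces. The same bound holds for $P(\sigma'<\sigma)$, since the error exceeds one on this event. On $\{\sigma'<t_k\}$ the error is at most $2B+1$. Finally, $S_x$ changes by at most $\tau-t_k$ after $t_k$.

Next we construct weights with a small negative part. For $h,\theta\in(0,1]$ put
$$W=\{i:|x_i-x|\le h\},\qquad W_0=\{i:|x_i-x|\le\theta h\}.$$

**Lemma 2.2** *Assume (C1), let $0<q\le1$, and let $n\theta h$ exceed a constant depending on $q$. If a set $\mathcal R$ contains at least a fraction $q$ of both $W$ and $W_0$, there are weights*
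$$w_i=\frac{I(i\in W_0\cap\mathcal R)}{|W_0\cap\mathcal R|}+w_i',\qquad |w_i'|\le\frac{C_q\theta}{|W|}\,I(i\in W\cap\mathcal R),$$
*such that $\sum_iw_ip(x_i)=p(x)$ for all polynomials $p$ of degree at most $\ell=\lceil\alpha\rceil-1$. The constant $C_q$ does not depend on $\theta$.*

**Proof.** Put $u_i=(x_i-x)/h$. On $W\cap\mathcal R$ take $w_i'=\pi(u_i)/|W|$, where $\pi$ is a polynomial of degree at most $\ell$. The requirement is a linear system for the coefficients of $\pi$. Its right-hand side is bounded by $\theta$, and its matrix has entries $|W|^{-1}\sum_{W\cap\mathcal R}u_i^{j+j'}$, $0\le j,j'\le\ell$.

Split the ordered points of $W\cap\mathcal R$ into $\ell+1$ consecutive blocks of equal size, dropping a remainder, and group the points having the same position in their blocks. This gives at least $c_q|W|$ disjoint groups of $\ell+1$ points, and within a group the $u_i$ are at distance at least $c_q$. By Lagrange interpolation on each group, the smallest eigenvalue of the matrix is bounded below in terms of $q$. The bound on $w_i'$ follows.

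For fixed $q$ and $\theta$ these weights satisfy $|w_i|\le C/(nh)$. By Taylor's formula, $\sum_iw_if(x_i)=f(x)+O(h^\alpha)$ for all $f$ in a fixed multiple of $\mathcal H(\alpha)$.

## 3 Upper bound under covariate dependent censoring

**Theorem 3.1** *Assume (C1). There is a rule with at most $k$ periods whose risk is at most $Cr_{n,k}$ for all hazards and censoring laws satisfying (C2) and (C3).*

**Proof.** Put $q=\kappa e^{-\tau}/2$, and fix $\theta$ with $C_q\theta\le q/2$. Let $t_j=j\tau/k$. At $t_j$, apply Lemma 2.2 to $\mathcal R=\{i:T_i>t_j\}$, and take zero weights if its hypothesis fails. Let $\sigma$ be the first time $s$ at which $\{i:T_i>s\}$ violates that hypothesis, capped at $\tau$.

Since $P(T_i\ge\tau)\ge2q$, Chebyshev's inequality gives $P(\sigma<\tau)\le C/(nh)$. On $(0,\sigma]$ we have $D\ge q/2$, and hence $|a_i|\le C/(nh)$. So Lemma 2.1 applies with a constant $B$, and the risk is at most
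$$C(nh)^{-1/2}+C\Big\|\int_0^\sigma|\beta|\,ds\Big\|.$$
We bound the last term in two ways.

First, write $\lambda_{x_i}(s)-\lambda_x(s)=p_s(x_i)+O(h^\alpha)$ on $W$, where the Taylor polynomial $p_s$ vanishes at $x$ and is $O(h)$ on $W$. Let $n_j$ be the number of subjects in $W$ who leave the risk set during $(t_j,t_{j+1}]$. In that period $\sum_iw_ip_s(x_i)=0$, so $|\sum_iw_iR_i(s)p_s(x_i)|\le Ch\,n_j/(nh)$. As $\sum_jn_j\le|W|$, we obtain
$$\int_0^\sigma|\beta|\,ds\le C(h^\alpha+h/k).\tag{3.1}$$
The choice $h=\min\{n^{-1/(2\alpha+1)},(k^2/n)^{1/3}\}$ gives the risk bound $C\max\{n^{-\alpha/(2\alpha+1)},(nk)^{-1/3}\}$.

Second, use the same rule with a single period, so that the weights are non-random. Then $D(s)\beta(s)$ has variance at most $C/(nh)$ and mean $\sum_iw_i\bar G_{x_i}(s)f(x_i)$, where
$$f(z)=S_z(s)\{\lambda_z(s)-\lambda_x(s)\}.$$
This function lies in a fixed multiple of $\mathcal H(\alpha)$, vanishes at $x$, and is $O(h)$ on $W$. Replacing $\bar G_z(s)$ by its Taylor polynomial at $x$ (zero if $\gamma=0$) changes the mean by $O(h^{1+\gamma})$, and what remains is $O(h^\alpha)$. With $\nu=\min(\alpha,1+\gamma)$, this gives
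$$\Big\|\int_0^\sigma|\beta|\,ds\Big\|\le C\{h^\nu+(nh)^{-1/2}\}.\tag{3.2}$$
The choice $h=n^{-1/(2\nu+1)}$ gives the risk bound $Cn^{-\nu/(2\nu+1)}$. The smaller of the two bounds is $Cr_{n,k}$.

**Remark 3.2** *The same rules yield hazard estimators. Assume also that $\lambda_x''$ is bounded, let $K_0$ be a bounded symmetric density on $[-1,1]$, and put $\hat\lambda(t)=b^{-1}\int K_0((t-s)/b)\,d\hat\Lambda(s)$. Before $\sigma$ and before stopping, its error is the sum of a term $O(b^2)$, a martingale integral with variance $O((nhb)^{-1})$, and a convolution of $\beta$. For $\alpha=2$ and $h=b=n^{-1/6}$, (3.1) and (3.2) therefore give $\int_b^{\tau-b}|\hat\lambda-\lambda_x|\,dt=O_P(n^{-1/3})$. This holds with one period if $\gamma\ge1$, and with $\lceil n^{1/6}\rceil$ periods if $\gamma=0$. We claim no matching lower bound for $\hat\lambda$.*

## 4 Lower bound under covariate dependent censoring

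Let $\chi$ be infinitely differentiable and supported in $[-1,1]$, with $0\le\chi\le1=\chi(0)$. Take $h=n^{-1/(2\alpha+1)}$ and compare the hazards $1/2$ and $1/2+ch^\alpha\chi((z-x)/h)$. The Kullback-Leibler divergence between the uncensored samples is at most $Cc^2$, and censoring cannot increase it. The usual two-point argument (see Stone (1980)) shows that, for any censoring law and any estimator,
$$\text{the maximal risk under (C2) is at least }cn^{-\alpha/(2\alpha+1)}.\tag{4.1}$$

For both lower bounds below we put
$$U_i=m_i/S_x,\qquad L=\hat S/S_x,\qquad X=L-1,\qquad X^*=\sup_{t\le\tau}|X(t)|.$$
The risk and $\|X^*\|$ agree up to a factor $e^\tau$. Until the rule stops, $L=\sum_iU_i$, and a redistribution leaves this sum unchanged.

Call $(u,u')$ a *step* if it contains no landmark and no possible censoring time. Given the past at $u$, the variables $m_i(u'-)$ are independent. By (1.3), the increment of $\tilde L=\sum_im_i/S_{x_i}$ over the step has conditional mean zero and conditional variance
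$$\sum_i\Big\{\frac{m_i(u)}{S_{x_i}(u)}\Big\}^2\Big\{\frac{S_{x_i}(u)}{S_{x_i}(u')}-1\Big\}.\tag{4.2}$$

**Theorem 4.1** *Assume (C1). For each $n$ and $k$ there is a censoring law satisfying (C3) such that every rule with at most $k$ periods has risk at least $cr_{n,k}$ for some hazard satisfying (C2). The landmarks and the weights may depend on this law.*

**Proof.** Put $h=\max\{n^{-1/(3+2\gamma)},(k^2/n)^{1/3}\}$ and $r=(nh)^{-1/2}$. Then
$$r=h\min(h^\gamma,1/k)=\min\{n^{-(1+\gamma)/(3+2\gamma)},(nk)^{-1/3}\}.$$
If $h>n^{-1/(2\alpha+1)}$, the result follows from (4.1). So we may assume that $r=r_{n,k}$ and $kr\le h\le n^{-1/(2\alpha+1)}$. Below, $\theta$ is a small constant, and the constants $C$ do not depend on it.

*The model.* Let $\eta=\tau/(8k)$. Divide $[0,\tau/2]$ into $2k$ cycles of length $2\eta$, with midpoints $s_j=(2j+1)\eta$, $0\le j<2k$. Put $\psi(u)=u/(1+u^2)$ and $g=\theta\min(h^\gamma,1/k)$, and define
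$$P(C_z>s)=\begin{cases}(1-g)^{2j},&s_j-\eta\le s<s_j,\\ (1-g)^{2j+1}\{1+g\psi((z-x)/h)\},&s_j\le s<s_j+\eta,\\ (1-g)^{4k},&\tau/2\le s\le\tau.\end{cases}$$
This is nonincreasing in $s$, and (C3) holds for small $\theta$.

At least $k$ cycles have no landmark in their interior. Select $k$ of them and call them *active*. Let $\rho$ be a smooth function of time that vanishes outside the interiors of the active cycles, equals $\theta\eta$ at their midpoints, and satisfies $0\le\rho\le\theta\eta$ and $|\rho'|\le C\theta$. Define
$$S_z(s)=\frac{e^{-s/2}}{1+\rho(s)(z-x)}.$$
For small $\theta$, the hazard satisfies (C2) and lies in $[1/4,3/4]$, and the denominator lies in $[1/2,3/2]$. Write $\epsilon=\|X^*\|$, which we may assume finite. We shall show that $\epsilon\ge c\mu$, where $\mu=\theta^2\tau r/8$.

*The effect of one redistribution.* The landmarks and the endpoints and midpoints of the cycles divide $[0,\tau/2]$ into steps. We have
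$$\tilde L=L+Q,\qquad Q(s)=\rho(s)\sum_iU_i(s)(x_i-x).$$
Hence a redistribution can change $\tilde L$ only at an active midpoint $s_j$.

At such a point write $U_i=U_i(s_j-)$, $Q_j=Q(s_j-)$ and $u_i=(x_i-x)/h$. Let $B_i$ be $(1-g)^{-1}$ times the indicator that subject $i$ escapes censoring at $s_j$. Given the past before $s_j$, the $B_i$ of those at risk are independent, with mean $1+g\psi(u_i)$ and variance at most $Cg$. Put
$$Z_j=\sum_iU_i(B_i-1),\qquad Z_j'=\theta\eta\sum_iU_i(B_i-1)(x_i-x).$$
The redistribution replaces $U_i$ by $U_iB_iL/(L+Z_j)$, so $\tilde L$ jumps by
$$J_j=Z_j'-\frac{(Z_j'+Q_j)Z_j}{L+Z_j}.\tag{4.3}$$

Let bars denote conditional means given the past before $s_j$. Since $u\psi(u)=1-(1+u^2)^{-1}$ and $\theta\eta gh=\mu/k$,
$$\bar Z_j'=\frac\mu k\Big\{L-\sum_i\frac{U_i}{1+u_i^2}\Big\}.$$
This identity drives the proof: the mean jump is close to $\mu/k$ unless $|U|$ is large. Indeed, $\sum_i(1+u_i^2)^{-1}\le Cnh=C/r^2$, and the Cauchy-Schwarz inequality gives
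$$\Big|\bar Z_j'-\frac\mu k\Big|\le\frac\mu k\Big(X^*+\frac{C|U|}r\Big),\qquad|\bar Z_j|\le\frac{C\theta|U|}{kr}.\tag{4.4}$$
The conditional variances of $Z_j$ and $Z_j'$ are at most $C|U|^2/k$ and $C\theta^2|U|^2/k$, respectively.

*Localization.* Let $V_j=k^{-1}\sum|U(s_l-)|^2$, summed over the active midpoints $s_l\le s_j$. Let $\sigma$ be the earliest of $\tau/2$, the time at which the rule stops, and the first active midpoint at which one of the following fails:

(i) $|X(s_j)|\le1/4$, $|Q_j|\le r$ and $V_j\le r^2$;

(ii) $|Z_j|\le1/4$ and $|Z_j'|\le r$.

Let $\mathcal A$ index the active midpoints $s_j\le\sigma$ at which (i) holds, and $\mathcal A'\subset\mathcal A$ those with $s_j<\sigma$. Membership of $\mathcal A$ is known before the censoring at $s_j$. The set $\mathcal A\setminus\mathcal A'$ has at most one element, and is empty outside $F=\{\sigma<\tau/2\}$.

Let $\tilde M$ be the sum of the increments of $\tilde L$ over the steps up to $\sigma$, and put $J=\sum_{\mathcal A'}J_j$ and $v=\|\tilde M\|$. In each step, the conditional variance for $\tilde L$ is at most $9/4$ times that for $L$. Hence $v<\infty$, and $E\tilde M=0$.

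Let $V=\max V_j$ and $Q^*=\max|Q_j|$, over the active midpoints $s_j\le\sigma$. We have $|U(s_j-)|\le C|U(s_j-\eta)|$. So (4.2), applied to the first halves of the active cycles, gives
$$EV\le Cv^2.\tag{4.5}$$

At $s_j-\eta$ we have $\tilde L=L$. The conditional mean of $Q_j$ given the past at that time is therefore minus the conditional mean of $L(s_j)-L(s_j-\eta)$. By Doob's inequality applied to the conditional means of $X^*$, the largest modulus of these means has norm at most $4\epsilon$. The conditional variance of $Q_j$ is at most $C\theta^2$ times (4.2). Thus $\|Q^*\|\le4\epsilon+C\theta v$. Since $\tilde L(\sigma-)=1+\tilde M+J$, with $\tilde L(0-)=1$, we obtain
$$\|\tilde M+J\|\le\epsilon+\|Q^*\|\le5\epsilon+C\theta v.\tag{4.6}$$

*The sum of the jumps.* By (i) and the Cauchy-Schwarz inequality, $k^{-1}\sum_{\mathcal A}|U(s_j-)|\le\min(r,V^{1/2})$. From (4.4), (4.5) and the variance bounds,
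$$\sum_{\mathcal A}|\bar Z_j|\le C\theta,\qquad\sum_{\mathcal A}|\bar Z_j'|\le C\mu,$$
$$E\sum_{\mathcal A}(Z_j-\bar Z_j)^2\le Cv^2,\qquad E\sum_{\mathcal A}(Z_j'-\bar Z_j')^2\le C\theta^2v^2.\tag{4.7}$$
If the rule stops by time $\tau/2$, then $\hat S(\tau)=\hat S(\tau/2)$ and $X^*\ge c$. This has probability at most $C\epsilon^2$. For small $\theta$ we have $|\bar Z_j|\le1/8$ and $|\bar Z_j'|\le r/2$ on $\mathcal A$. Applying Markov's inequality to each condition in (i) and (ii) now gives
$$P(F)^{1/2}\le C(\epsilon+v)/r.$$

By (4.3),
$$J-\mu=\Big(\sum_{\mathcal A}\bar Z_j'-\mu\Big)+\sum_{\mathcal A}(Z_j'-\bar Z_j')-\sum_{\mathcal A\setminus\mathcal A'}Z_j'-\sum_{\mathcal A'}\frac{(Z_j'+Q_j)Z_j}{L+Z_j}.$$
By (4.4), the first term is at most $\mu\{I(F)+X^*+CV^{1/2}/r\}$ in modulus. The second is a martingale sum with norm at most $C\theta v$. The third is at most $C\mu I(F)+\max_{\mathcal A}|Z_j'-\bar Z_j'|$ in modulus. In the fourth, $L+Z_j\ge1/2$ and $|Z_j'+Q_j|\le2r$, so it is bounded by
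$$C\theta\big(Q^*+\max_{\mathcal A}|Z_j'|\big)+4r\sum_{\mathcal A}|Z_j-\bar Z_j|.$$
By (4.7), the last summand has norm at most $Cr\sqrt k\,v$, and $r\sqrt k\le h\le\theta$ for large $n$. Since $\mu/r\le C\theta$, these bounds combine to
$$\|J-\mu\|\le C\theta(\epsilon+v+\mu).\tag{4.8}$$

For small $\theta$, (4.6) and (4.8) imply $v\le C\epsilon+3\mu$. Because $E\tilde M=0$, they also imply
$$\mu\le|E(\tilde M+J)|+\|J-\mu\|\le C\epsilon+C\theta\mu.$$
Fixing $\theta$ small enough gives $\epsilon\ge c\mu$, as required.

**Remark 4.2** *When $r=r_{n,k}$, the proof uses a single hazard, determined by the landmarks. So even weights chosen with knowledge of both the hazard and the censoring law obey the bound. For bounded $k$, this hazard can be taken infinitely differentiable in $(z,s)$, with bounds free of $n$. For growing $k$ it oscillates in time, and we do not claim that (1.4) remains sharp under smoothness in time.*

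**Remark 4.3** *For nonnegative weights, such as those of Gasser and Müller, the lower bounds of this paper also hold for $\hat\Lambda$. Let $\Delta=\sup_t|\hat\Lambda-\Lambda_x|$. The jumps of $\hat\Lambda$ lie in $[0,1]$ and are at most $2\Delta$, so $|\hat S-e^{-\hat\Lambda}|\le\frac12\sum_s\{\Delta\hat\Lambda(s)\}^2\le\Delta(\tau+\Delta)$. As $0\le\hat S\le1$, it follows that $\sup_t|\hat S-S_x|\le C\Delta$.*

## 5 Estimation up to the end of follow-up

Under (C4) the censoring creates no design bias, but the window has to grow as the risk set empties. Put $\log^{(1)}n=\log n$ and $\log^{(k+1)}n=\max\{1,\log(\log^{(k)}n)\}$, and let
$$r^*_{n,k}=\big(\log^{(k)}n/n\big)^{\alpha/(2\alpha+1)}.$$

**Theorem 5.1** *Assume (C1). There is a rule with at most $k$ periods and non-random weights whose risk is at most $Cr^*_{n,k}$ for all hazards and censoring laws satisfying (C2) and (C4).*

**Proof.** Write $r=r^*_{n,k}$. Let $z_0=0$, $z_1=\log^{(k)}n$, and $z_{j+1}=e^{z_j}$ for $j\ge1$. Put
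$$t_j=\tau\{1-\max(e^{-4\alpha z_j},n^{-1/2})\},\qquad h_j=r^{1/\alpha}e^{2z_j},$$
and end with the first landmark equal to $t^*=\tau(1-n^{-1/2})$. Since $z_k\ge\log n$ and $z_j\ge j$, there are at most $\min(k,C\log n)$ periods. On $(t_j,t_{j+1}]$ use the weights of Lemma 2.2 with $h=h_j$ and $\mathcal R=\{1,\dots,n\}$. In each period $h^\alpha\le rn^{1/4}\to0$ and $nh\bar G\ge\kappa n^{1/6}$.

Let $q=e^{-\tau}/4$. Call a time $s$ regular if at least a fraction $q\bar G(s)$ of $W_0$, and at most a fraction $4\bar G(s)$ of $W$, is at risk. Let $\sigma$ be the infimum of the irregular times, capped at $t^*$.

Consider the interval of times $s\le t^*$ with $2^{-l-1}<\bar G(s)\le2^{-l}$. A subject is at risk throughout it with probability at least $e^{-\tau}2^{-l-1}$, and at some point of it with probability at most $2^{-l}$. Chernoff's inequality, summed over these intervals and over the periods, gives
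$$P(\sigma<t^*)\le C(\log n)^2\exp(-cn^{1/6}).$$

For a small fixed $\theta$, we have on $(0,\sigma]$
$$D\ge q\bar G/2,\qquad\sum_i|a_i|\le C,\qquad\sum_ia_i^2\le C/(nh\bar G).$$
With $f$ as in the proof of Theorem 3.1, $D\beta$ has mean $\bar G\sum_iw_if(x_i)=O(\bar Gh^\alpha)$ and variance $O(\bar G/(nh))$. Thus
$$\|\beta(s)I(s\le\sigma)\|\le C\{h^\alpha+(nh\bar G(s))^{-1/2}\}.$$
By Lemma 2.1 and the inequalities of Minkowski and Cauchy-Schwarz, it remains to note that
$$\sum_j(t_{j+1}-t_j)h_j^\alpha\le\tau r\sum_je^{-2\alpha z_j}\le Cr$$
and
$$\sum_j\int_{t_j}^{t_{j+1}}\frac{ds}{nh_j\bar G(s)}\le C\sum_j\frac{z_{j+1}}{nh_j}\le\frac C{nh_0}\Big(z_1+\sum_{j\ge1}e^{-z_j}\Big)\le Cr^2.$$

For the converse, put $\tau_l=\tau(1-2^{-l})$. The law given by $P(C_i=\tau_l)=2^{-l}$, $l\ge1$, satisfies (C4).

**Theorem 5.2** *Assume (C1) and this censoring law. Then every rule with at most $k$ periods has risk at least $cr^*_{n,k}$ for some hazard satisfying (C2).*

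**Proof.** As $r^*_{n,k}$ is nonincreasing in $k$, we may suppose that there are exactly $k$ periods. Let $\epsilon$ be the supremum of $\|X^*\|$ under (C2), and put $\Theta=n\epsilon^{2+1/\alpha}$. We must show that $\Theta\ge c\log^{(k)}n$. By (4.1), $\Theta\ge c$, and we may assume that $\epsilon\le n^{-1/4}$.

Let $l^*$ be the largest integer with $2^{l^*}\le n^{1/16}$. Unless stated otherwise, probabilities refer to the hazard $1/2$. If the rule stops by time $\tau_{l^*}$, then $X^*\ge c2^{-l^*}$. The probability of this tends to zero, and in particular $t_k>\tau_{l^*}$.

We claim that if $0\le l<l'\le l^*$ and $(\tau_l,\tau_{l'})$ contains no landmark, then
$$l'-l\le C\Theta2^{l/\alpha}.\tag{5.1}$$
Set $U=0$ once the rule has stopped. Since $\tilde L=L$ until then, (4.2) and the orthogonality of martingale increments give
$$\sum_{j=l}^{l'-1}2^{-j}E|U(\tau_j)|^2\le C\epsilon^2.\tag{5.2}$$

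We first locate the mass at time $\tau_l$. Let $\rho\le C2^l$ be a rescaled smooth probability density supported in $(\tau_l,\tau_{l+1})$, and let $h=(C_02^l\epsilon)^{1/\alpha}$. Then $h\to0$ and $nh\to\infty$. For a large constant $C_0$, the hazard
$$\tfrac12-\rho(s)\log\{1+60\epsilon\chi((z-x)/h)\}\tag{5.3}$$
satisfies (C2). Put $\chi_i=\chi((x_i-x)/h)$ and $\Gamma_j=\sum_iU_i(\tau_j)\chi_i$. Under (5.3), if the rule continues after $\tau_l$, the conditional mean of $L(\tau_{l+1})-L(\tau_l)$ is
$$\frac{60\epsilon}{1+60\epsilon}\{\Gamma_l-L(\tau_l)\}.$$
Its norm on that event is at most $2\epsilon$, so the norm of $\Gamma_l-L(\tau_l)$ there is at most $1/20$. The observations up to $\tau_l$ have the same law under (5.3) and under the hazard $1/2$. Hence, under the latter, $\Gamma_l\ge0.7L(\tau_l)>0$ with probability at least $0.95$ for large $n$.

Next we show that the mass stays there. Let $v_i=a_i(\tau_l+)$. By (5.2), $|v|\le n^{-1/8}$ with probability tending to one. Fix $j$ with $l\le j<l'$. Given the past at $\tau_l$, the indicators $\xi_i=I(T_i>\tau_j)$ of those still at risk are independent, with a common mean $p\ge cn^{-1/16}$. Chebyshev's inequality gives, uniformly in $l$ and $j$,
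$$p^{-1}\sum_iv_i\xi_i=1+o_P(1),\qquad p^{-1}\sum_iv_i\chi_i\xi_i=\sum_iv_i\chi_i+o_P(1).$$
The weights are not revised, so $\Gamma_j/L(\tau_j)$ is the ratio of the second left-hand side to the first. Hence $\Gamma_j\ge1/2$ with probability at least $0.9$.

The number of subjects with $\chi_i\neq0$ and $T_i>\tau_j$ has mean at most $Cnh2^{-j}$. By the inequalities of Markov and Cauchy-Schwarz, $|U(\tau_j)|^2\ge c2^j/(nh)$ with probability at least $1/2$. Substitution in (5.2) gives $l'-l\le Cnh\epsilon^2$, which is (5.1).

Finally, let $l_j$ be the least $l$ with $\tau_l\ge t_j$, capped at $l^*$. Then $l_0=0$, $l_k=l^*$, and (5.1) yields
$$l_{j+1}\le l_j+1+C\Theta2^{l_j/\alpha}.$$
So $y_j=1+\Theta+l_j$ satisfies $y_1\le C\Theta$ and $y_{j+1}\le e^{Cy_j}$. For a large constant $A$ we therefore have $Ay_{j+1}\le e^{Ay_j}$ and $Ay_k\ge\log n$. Taking logarithms $k-1$ times gives $Ay_1\ge\log^{(k)}n$, and the theorem follows.

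**Remark 5.3** *Let $\log^*n$ be the least $k$ with $\log^{(k)}n=1$. Under (C1), (C2) and (C4), the usual rate is attainable on all of $[0,\tau]$ exactly when $\log^*n-k$ is bounded above. The first two time derivatives of (5.3) are $O(\epsilon2^{3l})=O(n^{-1/16})$, and the other hazards in the proof are constant in time. Theorem 5.2 thus remains true if the hazard is also required to have two bounded derivatives in time.*
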